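# Robust empirical risk minimization via a single smooth objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of gradient descent and Newton's method estimate the risk and its derivatives separately, and the estimates need not come from any one function. It is asked here whether they can. For nonnegative losses with a known curvature bound at each data point, an efficiently computable function is constructed whose value and gradient both have the optimal, dimension-free error $O(\sqrt\epsilon)$ under $\epsilon$-contamination. For linear regression in $p$ dimensions with bounded fourth moments, this holds at all parameters simultaneously from $O(p\log(1/\epsilon)/\epsilon)$ samples. The function is also strongly convex when $\epsilon$ is below a threshold that depends on the condition number but not on $p$, so the unmodified Newton method computes a robust estimator. Finally, without curvature bounds, every function evaluated from polynomially many queries to the losses is shown to have error at least of order $\min\{1,\sqrt\epsilon\,(p/\log p)^{1/4}\}$.

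## 1 Introduction

Outliers in a risk minimization problem are usually handled in one of two ways. The classical way is to change the objective, after which any optimization algorithm may be used. The more recent way is to apply a high-dimensional robust mean estimator to the gradients at each iteration [20]. This gives errors with little or no dependence on the dimension, but it supplies no objective.

The robust Newton method of Ioannou, Pydi, and Loh [13] shows what this costs. It needs the risk, the gradient, and the Hessian, and it estimates each separately. Since the estimates do not agree, its linesearch carries a tolerance, and quadratic convergence is guaranteed only down to a radius that includes the error of the Hessian. For generalized linear models, that radius is $O(p\sqrt{\epsilon\log p})$. The Hessian-free variant takes finite differences of robust gradients, which need not act as a symmetric matrix, and its error is conjectured to be $O(\epsilon^{1/4})$.

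We ask whether the disagreement is necessary. *Is there an efficiently computable function whose value is an optimal robust estimate of the risk, and whose gradient is an optimal robust estimate of the gradient? Can it be convex?*

We answer the first question affirmatively when each data point comes with an upper bound on the Hessian of its loss, and the second for linear regression. Our function combines the loss values with these bounds and never examines a gradient. Nevertheless, differentiating it has the effect of applying a spectral filter to the gradients. For losses that can only be queried, we show that the answer to the first question is negative.

### 1.1 Related Work

Robust gradient methods were introduced by Prasad et al. [20] and Diakonikolas et al. [7]. Boudou et al. [2] showed that a non-affine rule for aggregating gradients cannot preserve monotonicity for all inputs. Our gradient escapes this obstruction because its weights depend on the losses and covariates. Zhu et al. [24] study the landscape of robust estimation as a function of the sample weights, and find bad stationary points for regression. Our objective is a function of the parameter.

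The closest objective-based result is due to Pensia, Jog, and Loh [19], who filter the covariates and then minimize the convex Huber loss. Their guarantee concerns the minimizer and assumes noise independent of the covariates. We also begin by screening the covariates, but we approximate the squared-error risk and its gradient everywhere, and we allow dependent noise.

For regression with condition number $\kappa$ and noise level $\sigma$, Jambulapati et al. [14] obtain prediction error $O(\sigma\sqrt{\epsilon\kappa})$ when $\epsilon\kappa$ is small, from $\widetilde O(p^2/\epsilon^3+p/\epsilon^4)$ samples. Adil et al. [1] reduce this to $\widetilde O(p/\epsilon^4)$ for Gaussian covariates. Every stationary point of our objective has this error with $O(p\log(1/\epsilon)/\epsilon)$ samples, assuming only fourth moments. Their algorithms are faster than ours.

Several of our ingredients are borrowed. Defining an objective implicitly through a bounded function of the residuals is the idea behind S-estimators [21]. Positive semidefinite matrices are used to score outliers in [5, 10]. The Gaussian rounding in Lemma 2 follows [6, 8], and inequality (1) is a matrix form of the self-bounding property used in [22]. The model in Section 5 resembles that of local Lipschitz filters [15], and hiding a random direction from an oracle is a standard device [17].

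### 1.2 Outline

Section 2 states our assumptions. Section 3 defines the objective and bounds its errors. Section 4 treats linear regression, Section 5 gives the lower bound, and Section 6 lists open questions. Proofs are in the appendices.

### 1.3 Notation

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\|v\|_\Sigma^2=v^T\Sigma v$. The letters $c,C,C_1,\dots$ denote positive constants. These, and the constants in $O(\cdot)$, depend only on the moment ratio $K$ defined below. In Section 5 and Appendix C they are absolute. Function classes are assumed to be suitably measurable.

## 2 Background

Let $P$ be a distribution on $\mathcal Z$, and let $\mathcal R(\theta)=\mathbb E[\mathcal L(\theta,z)]$ for $\theta\in\mathbb R^p$, with minimizer $\theta^*$. Our first assumption concerns the form of the loss, so it also applies to outliers.

**Assumption 1.** For every $z\in\mathcal Z$, the function $\mathcal L(\cdot,z)$ is nonnegative and twice continuously differentiable. A matrix $S(z)\succeq0$ is known such that $\nabla^2\mathcal L(\theta,z)\preceq S(z)$ for all $\theta$.

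The quadratic $\mathcal L+t\,v^T\nabla\mathcal L+\frac{t^2}{2}v^TSv$ is then nonnegative for every $t$, so
$$
(v^T\nabla\mathcal L(\theta,z))^2\le 2\,\mathcal L(\theta,z)\,v^TS(z)v. \tag{1}
$$

**Assumption 2.** There are $K\ge1$, $M>0$, and $\Theta\subseteq\mathbb R^p$ such that, for all $\theta\in\Theta$ and unit vectors $v$,
$$
0<\mathcal R(\theta)<\infty,\qquad \mathbb E[\mathcal L(\theta,z)^2]\le K^2\mathcal R(\theta)^2,\qquad \mathbb E[(v^TS(z)v)^2]\le M^2 .
$$

By (1) and dominated convergence, $\nabla\mathcal R=\mathbb E[\nabla\mathcal L]$. Moreover, the functions
$$
\frac{\mathcal L(\theta,\cdot)}{\mathcal R(\theta)},\qquad \frac{v^T\nabla\mathcal L(\theta,\cdot)}{\sqrt{2M\mathcal R(\theta)}},\qquad \frac{v^TS(\cdot)v}{M}\qquad(\theta\in\Theta,\ \|v\|_2=1) \tag{2}
$$
have second moment at most $K^2$. Let $\mathcal Y$ be any class that contains them and whose members all have second moment at most $K^2$. Let $V\ge1$ bound its VC-subgraph dimension on a set of full $P$-measure.

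A class given by a bounded-degree polynomial in $O(p)$ parameters has VC-subgraph dimension $O(p)$ [12]. Hence, if $\Theta$ is a single point, we may take $V=O(p)$ for every loss. This is the setting in which robust gradient estimators are defined in [13, 20].

### 2.1 Examples

**Linear regression.** Here $z=(x,y)$, $\mathcal L=\frac12(y-x^T\theta)^2$, and $S=xx^T$. We will see that $V=O(p)$ even when $\Theta=\mathbb R^p$.

**Generalized linear models.** Let $\Phi$ be convex with bounded, continuous second derivative, and let $\Phi^*$ be its conjugate. On $\mathcal Z=\{(x,y):\Phi^*(y)<\infty\}$, the negative log-likelihood
$$
\mathcal L=\Phi(x^T\theta)-yx^T\theta+\Phi^*(y)
$$
satisfies Assumption 1 with $S=\|\Phi''\|_\infty\,xx^T$. The term $\Phi^*(y)$ makes the loss nonnegative without changing its gradient. The condition on $S$ in Assumption 2 is a bound on the fourth moments of $x$.

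### 2.2 Contamination and Heavy Tails

An *$\epsilon$-corrupted sample* $z_1,\dots,z_n$ is obtained by drawing $n$ i.i.d. points from $P$ and letting an adversary, who sees them, replace at most $\epsilon n$ by arbitrary points of $\mathcal Z$. A sample from Huber's model $(1-\frac\epsilon2)P+\frac\epsilon2Q$ is of this form with probability at least $1-e^{-\epsilon n/6}$. So is an uncontaminated heavy-tailed sample, for which $\epsilon$ is a tuning parameter.

## 3 A Robust Empirical Risk

Write $S_i=S(z_i)$, and let $\lambda=C_\star M$, where $C_\star$ is a sufficiently large constant. For $u\ge0$ and $A\succ0$, define
$$
\rho(u)=\frac{u}{1+\sqrt\epsilon\,u},\qquad \Gamma(A)=\lambda\operatorname{tr}(A)-\frac\epsilon p\log\det\Big(\frac{p\lambda}{\epsilon}A\Big).
$$

**Algorithm 1 (Robust empirical risk).**

1. Once, compute the screening weights $q_i=(1+\langle S_i,A_0\rangle)^{-2}$, where
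$$
A_0=\arg\min_{A\succ0}\Big\{\frac1n\sum_{i=1}^n\frac{1}{1+\langle S_i,A\rangle}+\Gamma(A)\Big\}.
$$
2. For $\theta\in\mathbb R^p$ and $r>0$, let
$$
F(\theta,r)=\min_{A\succ0}\Big\{\frac1n\sum_{i=1}^nq_i\,\frac{1+\rho(\mathcal L(\theta,z_i)/r)}{1+\langle S_i,A\rangle}+\Gamma(A)\Big\}. \tag{3}
$$
3. Return $\widehat{\mathcal R}(\theta)=\inf\{r>0:F(\theta,r)\le2\}$.

Both minimizations are convex programs, and $F$ is nonincreasing in $r$. Thus $\widehat{\mathcal R}(\theta)$ can be computed to any accuracy in polynomial time, using bisection in step 3. We state our results for exact evaluation.

### 3.1 General Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le c$, and the data are an $\epsilon$-corrupted sample of size*
$$
n\ge\frac{V\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.
$$
*With probability at least $1-\delta$, the following holds for all $\theta\in\Theta$. Near $\theta$, the function $\widehat{\mathcal R}$ has as many continuous derivatives as the loss, and*
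$$
|\widehat{\mathcal R}(\theta)-\mathcal R(\theta)|\le C\sqrt\epsilon\,\mathcal R(\theta), \tag{4}
$$
$$
\|\nabla\widehat{\mathcal R}(\theta)-\nabla\mathcal R(\theta)\|_2\le C\sqrt{\epsilon M\mathcal R(\theta)}, \tag{5}
$$
$$
\nabla^2\widehat{\mathcal R}(\theta)\preceq2\lambda I. \tag{6}
$$

The proof is in Appendix A. Its main point is that the optimality condition for $A$ in (3) bounds a weighted sum of the matrices $\mathcal L(\theta,z_i)S_i$. By (1), this bounds the second moment of the weighted gradients, which is the certificate that spectral filters look for. Because $A$ is a minimizer, its dependence on $\theta$ adds no further term to the gradient.

**Remark 1.** Since $\sqrt{\mathcal R(\theta)}\le\sqrt{\mathcal R(\theta^*)}+\sqrt{M/2}\,\|\theta-\theta^*\|_2$, inequality (5) says that $\nabla\widehat{\mathcal R}$ is a robust gradient estimator in the sense of [13, Definition 1]. Its parameters are $\alpha_g=CM\sqrt\epsilon$ and $\beta_g=C\sqrt{\epsilon M\mathcal R(\theta^*)}$.

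**Remark 2.** The rate $\sqrt\epsilon$ cannot be improved, even by separate estimators. In linear regression with $p=1$, let $x$ and $y$ be independent random signs under $P_0$. Let $P_1$ be the mixture of $P_0$ with mass $\epsilon$ at $x=y=\epsilon^{-1/4}$. Both satisfy Assumption 2 with absolute constants, and $P_1$ is a Huber contamination of either. Their values of $\mathcal R(0)$, $\nabla\mathcal R(0)$, and $\theta^*$ each differ by order $\sqrt\epsilon$.

## 4 Application to Linear Regression

We now take the squared loss. The model need not be well specified, and the noise may depend on the covariates.

**Assumption 3.** The vector $z=(x,y)$ satisfies $\mathbb E[(u^Tz)^4]\le K^2(\mathbb E[(u^Tz)^2])^2<\infty$ for all $u\in\mathbb R^{p+1}$. Furthermore, $\Sigma=\mathbb E[xx^T]\succ0$ and $\sigma^2=2\mathcal R(\theta^*)>0$.

Assumption 2 then holds with $\Theta=\mathbb R^p$ and any $M\ge K\|\Sigma\|_2$. We write $\kappa=M/\lambda_{\min}(\Sigma)$. The following result is proved in Appendix B.1.

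**Theorem 2.** *Suppose Assumption 3 holds, $0<\epsilon\le c$, and the data are an $\epsilon$-corrupted sample of size*
$$
n\ge C\,\frac{p\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.
$$
*With probability at least $1-\delta$, the function $\widehat{\mathcal R}$ is infinitely differentiable, and at every $\theta\in\mathbb R^p$ it satisfies (4), (5), and*
$$
c\,\Sigma-C\epsilon^{1/4}M\,I\ \preceq\ \nabla^2\widehat{\mathcal R}(\theta)\ \preceq\ CM\,I. \tag{7}
$$
*In particular, $\widehat{\mathcal R}$ is strongly convex on $\mathbb R^p$ if $\epsilon\kappa^4$ is below a sufficiently small constant.*

Standard optimization algorithms may now be applied to $\widehat{\mathcal R}$ as they stand. The next result is proved in Appendix B.2.

**Corollary 1.** *Suppose $\epsilon\kappa\le c$. On the event of Theorem 2, the following hold.*

*(a) Let $\psi$ be any closed proper convex function, and let $\theta_\psi$ minimize $\mathcal R+\psi$. Every stationary point $\widehat\theta$ of $\widehat{\mathcal R}+\psi$ satisfies $\|\widehat\theta-\theta_\psi\|_\Sigma\le C\sqrt{\epsilon\kappa\,\mathcal R(\theta_\psi)}$. For $\psi=0$, this reads*
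$$
\|\widehat\theta-\theta^*\|_\Sigma\le C\sigma\sqrt{\epsilon\kappa}. \tag{8}
$$

*(b) Gradient descent on $\widehat{\mathcal R}$ with stepsize $1/(2\lambda)$ reaches a point satisfying (8) within $\frac4\epsilon\log\frac{4\mathcal R(\theta_0)}{\mathcal R(\theta^*)}$ steps.*

*(c) If $\epsilon\kappa^4\le c$, Newton's method with ordinary backtracking linesearch converges from every initialization to the unique minimizer of $\widehat{\mathcal R}$. It eventually takes unit steps and converges quadratically.*

**Remark 3.** Part (c) is the algorithm of [13], with all three estimates taken from $\widehat{\mathcal R}$ and with linesearch tolerance zero. For bounded $\kappa$, the error improves from $O(p\sqrt{\epsilon\log p})$ to the optimal $O(\sqrt\epsilon)$, and fourth moments replace eighth moments. We do not claim a dimension-free size for the region of quadratic convergence.

Finite differences of $\nabla\widehat{\mathcal R}$ converge, as the increment tends to zero, to products with one positive definite matrix. The conjugate gradient method applied to these products returns the exact Newton step. This avoids the $\epsilon^{1/4}$ tradeoff of [13, Section 6], although it does not settle the conjecture for the gradient estimator used there.

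**Remark 4.** For uncontaminated heavy-tailed data, we may take $\epsilon\asymp(p\log(n/p)+\log(1/\delta))/n$ in (8).

**Remark 5.** Statistical query lower bounds suggest that, with $p^{2-\Omega(1)}$ samples, efficient algorithms can neither improve the factor $\sqrt\kappa$ in (8) [1] nor estimate $\Sigma$ accurately in spectral norm [9]. We therefore do not expect the constant-factor bounds in (7) to be replaceable by $\nabla^2\widehat{\mathcal R}\approx\Sigma$ at this sample size.

## 5 Losses Without Curvature Bounds

A robust gradient estimator needs only the gradients at the current point, whereas Algorithm 1 also uses the matrices $S_i$. We now show that some information of this kind is necessary.

Let each data point be a smooth function $z:\mathbb R^p\to[0,\infty)$, with $\mathcal L(\theta,z)=z(\theta)$. An *$N$-query surrogate* is a function $\widetilde{\mathcal R}$ evaluated as follows. Given $\theta$, an algorithm adaptively chooses at most $N$ points. At each point it receives the values and all derivatives of $z_1,\dots,z_n$. It then returns $\widetilde{\mathcal R}(\theta)$. Its running time is unrestricted. Different evaluations share a random seed but no other memory, so any preprocessing is counted in $N$.

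Let $\mathbb B=\{\theta:\|\theta\|_2\le10\}$, and let $C_0$ be a sufficiently large absolute constant. Call $P$ *admissible* if:

- it is supported on at most two functions;
- it satisfies Assumption 2 on $\mathbb R^p$ with $K=M=C_0$, for some curvature bounds that are not revealed;
- its risk satisfies $\nabla^2\mathcal R\succeq I$ everywhere and $\mathcal R\le C_0$ on $\mathbb B$.

**Theorem 3.** *Let $0<\epsilon\le\frac12$, $n,N\ge1$, and $p\ge C\log(2Np)$. Suppose an $N$-query surrogate has the following property for every admissible $P$ and every $Q$: given $n$ samples from $(1-\epsilon)P+\epsilon Q$, with probability at least $1-1/p$, the function $\widetilde{\mathcal R}-\mathcal R$ is bounded in absolute value by $\eta$ and is $\eta$-Lipschitz on $\mathbb B$. Then*
$$
\eta\ge c\min\Big\{1,\ \sqrt\epsilon\,\Big(\frac{p}{\log(2Np)}\Big)^{1/4}\Big\}.
$$

The proof is in Appendix C. When the curvature bounds are revealed, Theorem 1 applies to admissible distributions with $V=2$. For small $\epsilon$ and large $n$, it gives $\eta=O(\sqrt\epsilon)$ from one query.

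## 6 Discussion

Optimal robust estimates of the risk and its gradient can be taken from one smooth function when curvature bounds are available, and for well-conditioned linear regression this function is convex. Three questions remain. Convexity is proved for $\epsilon\kappa^4\le c$, whereas stationary points are already accurate for $\epsilon\kappa\le c$, and we do not know whether another objective closes this gap. The convexity proof also uses the linearity of the residuals, so it does not cover other generalized linear models. Finally, each evaluation optimizes over a $p\times p$ matrix, and a nearly linear-time construction would be useful.

## Appendix A Proofs of the General Results

Rescaling $\theta$, $S$, and $A$, we assume $M=1$ in Appendices A and B. We write $\mathbb E_n[f]=\frac1n\sum_if(z_i)$ and $\mathbb E_q[f]=\frac1n\sum_iq_if(z_i)$ for averages over the corrupted sample. For a function $Y$, let $\bar Y$ be $Y$ clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$.

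Since $\log t\le t/2$ for $t>0$,
$$
\Gamma(A)\ge\tfrac\lambda2\operatorname{tr}(A),\qquad\text{while}\qquad\Gamma(A_\circ)=\epsilon\ \text{ for }A_\circ=\tfrac{\epsilon}{p\lambda}I. \tag{9}
$$
Both objectives in Algorithm 1 have positive definite Hessian in $A$, and both diverge at infinity and at the boundary of the cone. Each therefore has a unique minimizer, at which its gradient in $A$ vanishes. By the implicit function theorem, $F$ and the minimizer in (3) are as smooth in $(\theta,r)$ as the loss.

### A.1 Bounds on Error Terms

**Lemma 1.** *With probability at least $1-\delta$, every $Y\in\mathcal Y$ satisfies*
$$
|\mathbb E_n[\bar Y]-\mathbb E[Y]|\le C\sqrt\epsilon,\qquad\mathbb E_n[\bar Y^2]\le C. \tag{10}
$$

*Proof.* We use the following consequence of [11, Proposition 2.1] and Bousquet's inequality [3]. Suppose the functions in a class satisfy $|f|\le1$ and $\mathbb E[f^2]\le\tau^2\le\frac14$. Suppose also that the $L^2$ covering numbers of the class at radius $t\in(0,1)$ are at most $(C/t)^{CV}$ under every probability measure. Then, with probability at least $1-\delta$, all averages over $n$ i.i.d. points are within $C(\tau\sqrt\nu+\nu)$ of their expectations, where $\nu=(V\log(1/\tau)+\log(1/\delta))/n$.

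Apply this to the functions $\sqrt\epsilon\,\bar Y$ and $\epsilon\bar Y^2$, with $\tau=K\sqrt\epsilon$. The covering bound follows from [23, Theorem 2.6.7], since clipping preserves the VC-subgraph property and squaring is Lipschitz on $[-1,1]$. We have $\nu\le\epsilon$, so the deviations on the clean sample are at most $C\epsilon$. Corruption changes each average by at most $2\epsilon$. Finally, $\mathbb E[\bar Y^2]\le K^2$ and $\mathbb E|Y-\bar Y|\le\sqrt\epsilon\,\mathbb E[Y^2]\le K^2\sqrt\epsilon$. ∎

The rest of the argument is deterministic, on the event (10).

**Lemma 2.** *For every $A\succeq0$, the function $w=(1+\langle S,A\rangle)^{-1}$ satisfies*
$$
\mathbb E_n[1-w]\le C_1(\operatorname{tr}A+\epsilon),\qquad\big(\mathbb E_n[(1-w)^2]\big)^{1/2}\le C_1(\operatorname{tr}A+\sqrt\epsilon).
$$

*Proof.* Let $\xi\sim N(0,A)$, $U=\xi^TS\xi$, and $a=\langle S,A\rangle$. Then $\mathbb E_\xi U=a$ and $\mathbb E_\xi U^2\le3a^2$. By Cauchy–Schwarz, $a^2\le\mathbb E_\xi[\frac U{1+U}]\,(a+3a^2)$. Hence
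$$
1-w=\frac a{1+a}\le3\,\mathbb E_\xi\min\{U,1\}.
$$
Write $U=tY$, where $t=\|\xi\|_2^2$ and $Y=v^TSv$ for a unit vector $v$ parallel to $\xi$. Considering the cases $Y=\bar Y$ and $Y>\bar Y$ gives
$$
\min\{tY,1\}\le t\bar Y+\epsilon\bar Y^2\le(t+\sqrt\epsilon)\bar Y .
$$
Now use (10) and $\mathbb E_\xi t=\operatorname{tr}A$. The middle expression gives the first claim. The last expression gives the second, by Minkowski's inequality. ∎

**Lemma 3.** *If $\lambda\ge4(C_1+1)$, then $\mathbb E_q[S]\preceq\lambda I$ and $\mathbb E_n[1-q]\le4C_1\epsilon$. Moreover, (10) holds with $\mathbb E_q$ in place of $\mathbb E_n$, with constants independent of $\lambda$.*

*Proof.* Let $w$ correspond to $A_0$, so that $q=w^2$. Stationarity gives $\mathbb E_q[S]=\lambda I-\frac\epsilon pA_0^{-1}\preceq\lambda I$. Comparing $A_0$ with $A_\circ$, and using (9) and Lemma 2,
$$
\tfrac\lambda2\operatorname{tr}A_0\le\mathbb E_n[1-w]+\epsilon\le C_1\operatorname{tr}A_0+(C_1+1)\epsilon .
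$$
Thus $\operatorname{tr}A_0\le\epsilon$, and $\mathbb E_n[1-q]\le2\mathbb E_n[1-w]\le4C_1\epsilon$. The last claim follows from $q\le1$ and
$$
|\mathbb E_n[(1-q)\bar Y]|\le\big(\mathbb E_n[1-q]\,\mathbb E_n[\bar Y^2]\big)^{1/2}\le C\sqrt\epsilon.\qquad∎
$$

### A.2 Proof of Theorem 1

Fix $\theta\in\Theta$ and put $\ell=\mathcal L(\theta,\cdot)/\mathcal R(\theta)$. Consider $r=\mathcal R(\theta)/k$ with $k\in[\frac12,2]$. Abbreviate $\rho=\rho(k\ell)$ and $\rho'=\rho'(k\ell)=(1+\sqrt\epsilon\,k\ell)^{-2}$. Directly from the definitions,
$$
k\ell\rho'\le\rho\le2\bar\ell,\qquad0\le1-\rho'\le4\sqrt\epsilon\,\bar\ell. \tag{11}
$$
We also have
$$
\max\{|\rho-k\bar\ell|,\ |k\ell\rho'-k\bar\ell|\}\le8\sqrt\epsilon\,\bar\ell^{\,2}. \tag{12}
$$
If $\ell=\bar\ell$, this follows from (11). Otherwise $\rho$, $k\ell\rho'$, and $k\bar\ell$ all lie in $[0,2\epsilon^{-1/2}]$, and $\sqrt\epsilon\,\bar\ell^{\,2}=\epsilon^{-1/2}$.

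**The value.** By (12) and Lemma 3, $\mathbb E_q[1+\rho]=1+k+O(\sqrt\epsilon)$. The objective in (3) is at most $\mathbb E_q[1+\rho]+\epsilon$ at $A_\circ$. At any $A$, Cauchy–Schwarz, (9), (11), and Lemma 2 show that it is at least
$$
\mathbb E_q[1+\rho]-C_2(\operatorname{tr}A+\sqrt\epsilon)+\tfrac\lambda2\operatorname{tr}A,
$$
where $C_2\ge1$ does not depend on $\lambda$. Choose $C_\star\ge4\max\{C_1+1,C_2\}$. Then
$$
F(\theta,r)=1+k+O(\sqrt\epsilon),
$$
and the minimizer has $\operatorname{tr}A\le2\sqrt\epsilon$. By continuity, $F(\theta,r)=2$ for some $k=1+O(\sqrt\epsilon)$.

Fix this $r$ and its minimizer $A$, and set
$$
w=(1+\langle S,A\rangle)^{-1},\qquad\omega=w\rho',\qquad D=\mathbb E_q[\omega k\ell].
$$
Lemma 2 and (11) give
$$
\mathbb E_q[(1-w)^2]\le\mathbb E_q[(1-\omega)^2]\le C\epsilon. \tag{13}
$$
By (12) and (13), $D=k\,\mathbb E_q[w\bar\ell]+O(\sqrt\epsilon)=1+O(\sqrt\epsilon)$. In particular, $D\in[\frac12,2]$.

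Since the gradient in $A$ vanishes at the minimizer,
$$
\partial_rF=-D/r<0,\qquad\nabla_\theta F=\mathbb E_q[\omega\nabla\mathcal L]/r .
$$
As $F$ is nonincreasing in $r$, the root is unique and equals $\widehat{\mathcal R}(\theta)$. This proves (4). The implicit function theorem gives the claimed smoothness, together with
$$
\nabla\widehat{\mathcal R}(\theta)=\mathbb E_q[\omega\nabla\mathcal L]/D. \tag{14}
$$

**The gradient.** Stationarity in $A$ reads
$$
\mathbb E_q[(1+\rho)w^2S]=\lambda I-\tfrac\epsilon pA^{-1}\preceq\lambda I. \tag{15}
$$
For a unit vector $v$, let $Y=v^T\nabla\mathcal L/\sqrt{2\mathcal R(\theta)}$. By (1) and (11),
$$
\omega^2Y^2\le w^2\rho'\ell\;v^TSv\le2w^2\rho\;v^TSv,
$$
so $\mathbb E_q[\omega^2Y^2]\le2\lambda$. Also, $\mathbf 1\{Y\ne\bar Y\}\le\epsilon\bar Y^2$. Cauchy–Schwarz and (13) now give
$$
|\mathbb E_q[\omega Y-\bar Y]|\le\mathbb E_q\big[\omega|Y|\mathbf 1\{Y\ne\bar Y\}\big]+\mathbb E_q\big[(1-\omega)|\bar Y|\big]\le C\sqrt\epsilon .
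$$
By Lemma 3, $\mathbb E_q[\omega Y]=\mathbb E[Y]+O(\sqrt\epsilon)$. Since $|\mathbb E[Y]|\le K$, the same holds after division by $D$. In view of (14), this proves (5).

**The Hessian.** Keep $A$ and $\omega$ fixed. Bounding the concave function $\rho$ by its tangent at $k\ell$, we obtain, for all $\theta'$ and $r'>0$,
$$
F(\theta',r')\le2+\frac{\mathbb E_q[\omega\,\mathcal L(\theta',\cdot)]}{r'}-D .
$$
Hence $\widehat{\mathcal R}(\theta')\le\mathbb E_q[\omega\,\mathcal L(\theta',\cdot)]/D$, with equality at $\theta'=\theta$. It follows that $\nabla^2\widehat{\mathcal R}(\theta)\preceq\mathbb E_q[\omega S]/D\preceq2\lambda I$, by Lemma 3. ∎

## Appendix B Proofs about Linear Regression

### B.1 Proof of Theorem 2

Let $\mathcal Y$ consist of all products $(u_1^Tz)(u_2^Tz)$ with second moment at most $K^2$. This class contains the functions (2) for all $\theta\in\mathbb R^p$, and it has $V=O(p)$. Theorem 1 therefore gives everything except the lower bound in (7). We keep the notation of its proof.

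**Differentiating the defining equation.** Fix $\theta$ and a unit vector $v$, and let $s_0=(2\widehat{\mathcal R}(\theta))^{1/2}$. Define
$$
\theta_t=\theta+ts_0v,\qquad s(t)=\frac{(2\widehat{\mathcal R}(\theta_t))^{1/2}}{s_0},\qquad u(t)=\frac{y-x^T\theta_t}{s_0\,s(t)}.
$$
Then $s(0)=1$ and $u(t)^2=\mathcal L(\theta_t,z)/\widehat{\mathcal R}(\theta_t)$. Let dots denote derivatives at $t=0$. Since $s(t)u(t)$ is affine in $t$,
$$
v^T\nabla^2\widehat{\mathcal R}(\theta)v=\dot s^2+\ddot s,\qquad\dot u=-x^Tv-\dot su,\qquad\ddot u=-2\dot s\dot u-\ddot su. \tag{16}
$$

Let $A(t)$ be the minimizer in (3) at $(\theta_t,\widehat{\mathcal R}(\theta_t))$, and let $a(t)=\langle S,A(t)\rangle$. Put
$$
\phi(u)=\frac{u}{(1+\sqrt\epsilon\,u^2)^{1/2}},\qquad f(u,a)=\frac{1+\phi(u)^2}{1+a}.
$$
Then $\phi(u)^2=\rho(u^2)$, so for every $t$,
$$
\mathbb E_q[f(u(t),a(t))]+\Gamma(A(t))=2. \tag{17}
$$
At $t=0$ we have $f_u=2\omega u$, and hence $\mathbb E_q[f_uu]=2D$.

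Differentiating (17) once and using stationarity in $A$ gives $\mathbb E_q[f_u\dot u]=0$. By (16), it follows that $\mathbb E_q[f_u\ddot u]=-2D\ddot s$. Now differentiate (17) twice. The terms in $\ddot A$ cancel by stationarity, and $\Gamma$ is convex. Therefore
$$
\begin{aligned}
D\ddot s&\ge\tfrac12\,\mathbb E_q\big[f_{uu}\dot u^2+2f_{ua}\dot u\dot a+f_{aa}\dot a^2\big]\\
&=\mathbb E_q\Big[w\Big(\phi'^2\dot u^2-2\phi\phi'\dot u\,(w\dot a)+(1+\phi^2)(w\dot a)^2\Big)+w\phi\phi''\dot u^2\Big].
\end{aligned}
$$
Minimizing over $w\dot a$ separately at each data point yields
$$
D\ddot s\ge\mathbb E_q\Big[\frac{w\phi'^2}{1+\phi^2}\,\dot u^2\Big]-\mathbb E_q\big[w|\phi\phi''|\,\dot u^2\big]. \tag{18}
$$

**The negative term.** We have
$$
\phi'=(1+\sqrt\epsilon\,u^2)^{-3/2},\qquad|\phi''|=\frac{3\sqrt\epsilon\,|u|}{(1+\sqrt\epsilon\,u^2)^{5/2}}\le\frac{3\epsilon^{1/4}}{1+\sqrt\epsilon\,u^2}.
$$
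By (16), $|\phi''|\dot u^2\le6\epsilon^{1/4}\big((x^Tv)^2+\dot s^2\phi^2\big)$. Inequality (15) and Lemma 3 give
$$
\mathbb E_q[w|\phi|(x^Tv)^2]\le\big(\mathbb E_q[w^2\rho\,(x^Tv)^2]\;\mathbb E_q[(x^Tv)^2]\big)^{1/2}\le\lambda .
$$
Moreover, $\mathbb E_q[|\phi|^3]\le C$, because $\phi^2\le2\bar\ell$. Thus
$$
\mathbb E_q\big[w|\phi\phi''|\,\dot u^2\big]\le6\lambda\epsilon^{1/4}+C\epsilon^{1/4}\dot s^2. \tag{19}
$$

**The positive term.** Let $b$ be a large constant, and take $\epsilon$ small enough that $b\sqrt\epsilon\le1$. Let $E$ be the set of data points with $u^2\le b$ and $w\ge\frac12$. Since $u^2=k\ell$, the inequality $u^2>b$ implies $\bar\ell\ge b/2$. By (10), (13), and Markov's inequality, $\mathbb E_q[\mathbf 1_{E^c}]\le C(b^{-2}+\epsilon)$.

The function $Y=(x^Tv)^2/(v^T\Sigma v)$ belongs to $\mathcal Y$ and has mean one. So, for $b$ large and $\epsilon$ small,
$$
\mathbb E_q[Y\mathbf 1_E]\ge\mathbb E_q[\bar Y]-\big(\mathbb E_q[\bar Y^2]\,\mathbb E_q[\mathbf 1_{E^c}]\big)^{1/2}\ge\tfrac12 .
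$$
On $E$, we have
$$
\frac{w\phi'^2}{1+\phi^2}\ge c_0:=\frac1{16(1+b)},\qquad\dot u^2\ge\tfrac12(x^Tv)^2-b\dot s^2 .
$$
The first term of (18) is therefore at least $\frac{c_0}4v^T\Sigma v-\frac1{16}\dot s^2$.

Combining this with (16), (18), and (19),
$$
D\,v^T\nabla^2\widehat{\mathcal R}(\theta)v\ge\frac{c_0}4\,v^T\Sigma v-6\lambda\epsilon^{1/4}+\Big(D-\frac1{16}-C\epsilon^{1/4}\Big)\dot s^2 .
$$
The last term is nonnegative for $\epsilon\le c$, and $D\in[\frac12,2]$. This proves (7). ∎

### B.2 Proof of Corollary 1

(a) Let $\Delta=\widehat\theta-\theta_\psi$. We have $-\nabla\widehat{\mathcal R}(\widehat\theta)\in\partial\psi(\widehat\theta)$ and $-\nabla\mathcal R(\theta_\psi)\in\partial\psi(\theta_\psi)$. By monotonicity of $\partial\psi$ and (5),
$$
\|\Delta\|_\Sigma^2=\Delta^T\big(\nabla\mathcal R(\widehat\theta)-\nabla\mathcal R(\theta_\psi)\big)\le\Delta^T\big(\nabla\mathcal R(\widehat\theta)-\nabla\widehat{\mathcal R}(\widehat\theta)\big)\le C\sqrt{\epsilon\kappa\,\mathcal R(\widehat\theta)}\;\|\Delta\|_\Sigma .
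$$
Substitute $(2\mathcal R(\widehat\theta))^{1/2}\le(2\mathcal R(\theta_\psi))^{1/2}+\|\Delta\|_\Sigma$ and rearrange, using $\epsilon\kappa\le c$.

(b) If $\|\nabla\widehat{\mathcal R}(\theta)\|_2^2\le\epsilon\lambda\widehat{\mathcal R}(\theta)$, then (4) and (5) give $\|\nabla\mathcal R(\theta)\|_2\le C\sqrt{\epsilon\mathcal R(\theta)}$. The calculation in (a) then yields (8). Otherwise, by (6), a gradient step multiplies $\widehat{\mathcal R}$ by at most $1-\epsilon/4$. The bound on the number of steps follows from $\widehat{\mathcal R}(\theta_0)\le2\mathcal R(\theta_0)$ and $\widehat{\mathcal R}\ge\mathcal R(\theta^*)/2$.

(c) The function $\widehat{\mathcal R}$ is smooth and strongly convex. Its sublevel sets are therefore compact and convex, and its Hessian is Lipschitz on each of them. These are the hypotheses of the convergence theorem for Newton's method with backtracking in [4, Section 9.5.3]; see also [18]. ∎

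## Appendix C Proof of Theorem 3

We add a bump to a growing fraction of the losses, in steps of size $\epsilon$. An accurate surrogate must register the total change. However, contamination can make two consecutive steps appear at nearby parameters, so each step can change the surrogate only slightly.

Let $\gamma=C_3\sqrt{\log(2Np)/p}$, with $C_3$ large. The assumption on $p$ ensures that $p^{-1/2}\le\gamma\le\frac1{10}$. Set
$$
J=\Big\lfloor\min\Big\{\frac1\gamma,\frac1{2\epsilon}\Big\}\Big\rfloor\ge1,\qquad h=\sqrt{J\epsilon}.
$$
It suffices to prove that $\eta\ge h/12$.

**Bumps.** Fix smooth functions $\beta,\chi:\mathbb R\to[0,1]$ such that $\beta(0)=1$, $\beta=0$ on $[1,\infty)$, $\chi=0$ on $(-\infty,-1]$, and $\chi=1$ on $[1,\infty)$. Let $B_\mu(\theta)=\beta(\|\theta-\mu\|_2^2)$.

Let $(e,u)$ be a uniformly random orthonormal pair, and put
$$
\mu_0=\sqrt{100-4\gamma^2}\,e,\qquad\mu_\pm=\mu_0\pm2\gamma u .
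$$
Each of $\mu_\pm$ is uniform on the sphere of radius 10. With $t=u^T\theta/\gamma$, define
$$
\begin{aligned}
d(\theta)&=\chi(t)\|\theta-\mu_+\|_2^2+(1-\chi(t))\|\theta-\mu_-\|_2^2\\
&=\|\theta-\mu_0\|_2^2+4\gamma^2-4\gamma^2\,t\,(2\chi(t)-1),
\end{aligned}
$$
and let $B=\beta\circ d$. The first expression shows that $B$ vanishes outside the unit balls around $\mu_\pm$. The second shows that $\nabla d$ and $\nabla^2d$ are bounded by absolute constants on those balls. Hence the Hessians of $B$ and of every $B_\mu$ have spectral norm at most an absolute constant $C_4$.

**Distributions.** Let $z_\circ(\theta)=1+(C_4+1)\|\theta\|_2^2$. Consider a distribution with mass at most $2h^2$ on $z_\circ+G/h$, where $G$ is $B$ or some $B_\mu$, and with its remaining mass on $z_\circ$. Take $S=2(C_4+1)I$ for $z_\circ$, and add $(C_4/h)I$ for the other function. Then
$$
\mathbb E[(v^TSv)^2]\le C,\qquad\mathbb E[\mathcal L^2]\le2z_\circ^2+4\le6\mathcal R^2,\qquad\nabla^2\mathcal R\succeq I,\qquad\mathcal R\le z_\circ+2 .
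$$
Every such distribution is therefore admissible.

For $0\le j\le J$, let $P_{j,\mu}$ put mass $j\epsilon$ on $z_\circ+B_\mu/h$ and the rest on $z_\circ$. Its risk at $\mu$ is $z_\circ(\mu)+j\epsilon/h$. Let $\Pi$ be the projection onto $[0,h]$, and define
$$
H_j=\mathbb E\big[\Pi\big(\widetilde{\mathcal R}(\mu)-z_\circ(\mu)\big)\big],
$$
where $\mu$ is uniform on the sphere of radius 10 and the sample is drawn from $P_{j,\mu}$. The hypothesis, with $Q=P$, gives
$$
H_0\le\eta+h/p,\qquad H_J\ge h-\eta-h/p. \tag{20}
$$

**One step.** Fix $j<J$. Draw a sample in which each point equals
$$
z_\circ,\qquad z_\circ+B/h,\qquad\text{or}\qquad z_\circ+\chi(t)B/h,
$$
with probabilities $1-(j+1)\epsilon$, $j\epsilon$, and $\epsilon$, the types being independent of $(e,u)$. Regard the third type as contamination. The clean distribution is admissible, since $j\epsilon/(1-\epsilon)\le2h^2$. Its risk takes the same value at $\mu_+$ and $\mu_-$. So, with probability at least $1-1/p$,
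$$
|\widetilde{\mathcal R}(\mu_+)-\widetilde{\mathcal R}(\mu_-)|\le4\gamma\eta. \tag{21}
$$

Consider the open sets
$$
U_\pm=\{\theta:\pm u^T\theta>\gamma\}\cup\{\theta:\|\theta-\mu_\pm\|_2>2\}.
$$
On $U_+$ we have $B=\chi(t)B=B_{\mu_+}$, so the sample agrees there with a reference sample from $P_{j+1,\mu_+}$. On $U_-$ we have $B=B_{\mu_-}$ and $\chi(t)B=0$, so it agrees there with a reference sample from $P_{j,\mu_-}$.

Run the surrogate at $\mu_+$ on the first reference sample. Condition on $\mu_+$, the types, and the seed, which together determine all its queries. Conditionally, $u=\frac\gamma{50}\mu_++u'$, where $u'$ is uniform on a sphere of radius at most one in $\mu_+^\perp$. A query with $\|\theta-\mu_+\|_2\le2$ satisfies
$$
u^T\theta=2\gamma+u^T(\theta-\mu_+)\ge1.6\gamma-|u'^T(\theta-\mu_+)|.
$$
By concentration on the sphere [16], each query lies outside $U_+$ with probability at most
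$$
2\exp\big(-(p-1)(0.3\gamma)^2/2\big)\le\frac1{Np}.
$$
Hence, with probability at least $1-1/p$, all queries lie in $U_+$, and the runs on the actual and reference samples return the same value. The same argument applies at $\mu_-$. Together with (21) and $z_\circ(\mu_+)=z_\circ(\mu_-)$, this gives
$$
H_{j+1}-H_j\le4\gamma\eta+3h/p .
$$

**Conclusion.** Sum over $j$ and use (20). Since $J\gamma\le1$, $J\le\sqrt p$, and $p\ge100$,
$$
h\le6\eta+\frac{(3J+2)h}{p}\le6\eta+\frac h2 .
$$
Thus $\eta\ge h/12$. ∎
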